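\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Exact Convergence Rates of Markov Chain Approximations for Cheap Reinsurance and Dividend Optimization with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the error of the finite difference Markov chain scheme of Jin, Yin and Zhu for reinsurance and singular dividend control on a bounded surplus interval. We consider cheap reinsurance, where drift and volatility vanish linearly with the retention. The data are Lipschitz in the surplus, the running reward is nonnegative, the marginal yield is positive and nonincreasing, and the switching is irreducible. With step $h$, the error at a fixed positive surplus has exact order $h\log(1/h)$. The maximum error has exact order $h^\gamma$, where $\gamma\in(0,1)$ is given by a Perron eigenvalue. At surplus $x$, up to $O(hx^{\gamma-1})$, the chain computes the value of the problem with ruin level $(1-\gamma)^2h\log(x/h)$. For $C^{1,1}$ data and an inactive upper boundary, a modified chain on at most $N$ surplus levels has maximum error $O(N^{-2})$.

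\medskip\noindent{\bf Key Words.} Singular control, dividend policy, reinsurance, regime switching, Markov chain approximation, rate of convergence.
\end{abstract}

\section{Introduction}

Since De Finetti \cite{DF}, the expected discounted dividends paid before ruin have served as a measure of an insurer's value. For a diffusion surplus, the joint choice of dividends and reinsurance was solved in \cite{HT} for proportional treaties and in \cite{AHT} for excess-of-loss treaties. Dividends under regime switching were studied in \cite{SC}. When switching, reinsurance and surplus-dependent rewards are combined, one generally has to compute the value numerically.

Suppose that claims $Y$ arrive at rate $\beta$ and that the insurer keeps the part $Y^u$, equal to $uY$ or $Y\wedge u$. Under cheap reinsurance the surplus, net of the cumulative dividends $Z$, is modeled by
\begin{equation}\label{basic}
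dX=\beta E[Y^u]\,dt+\sqrt{\beta E[(Y^u)^2]}\,dW-dZ .
\end{equation}
Both coefficients vanish at $u=0$, so the insurer can freeze the surplus as close to ruin as it likes.

Jin, Yin and Zhu \cite{JYZ} approximated a regime-switching generalization of \eqref{basic} by a controlled Markov chain with step $h$, building on \cite{KD,KM,BR}. Their main theorem asserts that the discrete value $V^h$ tends to the value $V$. It assumes that $V$ is continuous and gives no rate. Its proof also divides by the volatility and uses uniformly vanishing interpolation intervals, and neither is available at $u=0$.

Rates are known for neighboring problems. Krylov \cite{Kr} obtained the order $h^{1/2}$ for degenerate Bellman equations in the whole space, and Gy\"ongy and \v Si\v ska \cite{GS} extended it to optimal stopping. Bounded domains are treated in \cite{DK,PRR,XY} under boundary barrier conditions, which exclude a control that freezes the state. Rates for switching diffusions without singular control appear in \cite{SY,PR}. We know of no earlier rate for the scheme of \cite{JYZ}.

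In this work we find the exact order of its error. Assumptions (A1)--(A2) below describe cheap reinsurance with Lipschitz, surplus-dependent data and irreducible switching. They cover all the examples of \cite{JYZ} and require nothing of $V$. Under them, Theorem \ref{main} shows that
\[
V(x,\ell)-V^h(x,\ell)\asymp h\,x^{\gamma-1}\log(x/h)\quad(x\ge M_0h),
\qquad \max|V-V^h|\asymp h^\gamma ,
\]
for an explicit $\gamma\in(0,1)$ and a constant $M_0$. It also identifies the leading error as a displacement of the ruin level by $(1-\gamma)^2h\log(x/h)$. The loss of accuracy is due to the degeneracy: with positive volatility and drift of either sign, the error is $O(h)$ (Proposition \ref{nondeg}). In the examples of \cite{JYZ}, $\gamma$ lies between $0.017$ and $0.035$. We therefore also construct a chain that converges uniformly at second order when the data are $C^{1,1}$ and the upper boundary is inactive (Theorem \ref{second}).

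Several ideas have precedents. The power behavior of $V$ at ruin is explicit for one regime in \cite{HT}. Errors of discretely monitored diffusions are interpreted as boundary shifts in \cite{BGK,GM}; those shifts come from overshoot, whereas ours comes from upwinding. The second-order chain combines the classical device of mesh grading with central differencing wherever it is monotone, as advocated in \cite{WF}.

Section \ref{sec:form} states the model and the assumptions, and Section \ref{sec:alg} describes the two chains. The error estimates are proved in Section \ref{sec:conv}. Section \ref{sec:ex} contains examples and Section \ref{sec:rem} closing remarks. The regularity of $V$ is established in the appendix.

\section{Formulation}\label{sec:form}

The regime $\alpha(t)\in\mathcal M=\{1,\dots,m\}$ has generator $Q(X(t))=(q_{\ell\iota}(X(t)))$, and
\[
dX=b(X,\alpha,u)\,dt+\sigma(X,\alpha,u)\,dW-dZ,\qquad X(0^-)=x,\quad \alpha(0)=\ell .
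\]
Fix a discount rate $r>0$ and a ceiling $B$ above which surplus must be paid out. Proposition \ref{ceiling} gives conditions under which the ceiling has no effect. We let the ruin level $s\ge0$ vary.

An admissible policy, on any filtered space carrying $W$ and $\alpha$, consists of a progressively measurable $U$-valued process $u$ and an adapted, nondecreasing, c\`adl\`ag process $Z$ with $Z(0^-)=0$. It must keep $X$ in $[s,B]$ up to and including $\tau_s=\inf\{t\ge0:X(t)\le s\}$. Put
\[
V^{[s]}(x,\ell)=\sup_{u,Z}E\int_{[0,\tau_s]}e^{-rt}\big[f(X(t),\alpha(t),u(t))\,dt+c(X(t^-),\alpha(t))\,dZ(t)\big],
\]
and $V=V^{[0]}$. We assume the following.

\begin{itemize}
\item[(A1)] $U=[0,\bar u]$ with $\bar u>0$, and
\[
b=u\,\mu(x,\ell,u),\qquad \sigma=u\sqrt{2\nu(x,\ell,u)},\qquad f=f_0(x,\ell)+u f_1(x,\ell,u).
\]
The functions $\mu,\nu>0$ and $f_0,f_1\ge0$ are uniformly Lipschitz in $x\in[0,B]$ and uniformly H\"older in $u\in U$, with exponent $\delta_0\in(0,1]$.
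\item[(A2)] Each $c(\cdot,\ell)$ is positive, nonincreasing and Lipschitz. The matrix $Q(\cdot)$ is Lipschitz, and $Q(0)$ is irreducible.
\end{itemize}

For claims $Y>0$, model \eqref{basic} satisfies (A1) in the proportional case if $E[Y^2]<\infty$. It does so in the excess-of-loss case if $P(Y\le y)=O(y^{\delta_0})$.

Functions of $(x,\ell)$ are regarded as vectors indexed by $\ell$. Relations between them hold componentwise, and we often omit $\ell$. The letters $K$ and $k$ denote large and small positive constants that depend only on the data and on parameters already fixed. We write $a\asymp a'$ if $ka'\le a\le Ka'$. Set
\[
A(x)=rI-Q(x),\qquad R=A^{-1}f_0,\qquad w[\phi]=A\phi-f_0 .
\]
The matrix $A^{-1}$ is nonnegative, and $R(x)$ is the payoff from freezing the surplus at $x$ forever.

Let $\theta_\ell=\mu(0,\ell,0)^2/(4\nu(0,\ell,0))$. By Perron's theorem for the positive matrix $A(0)^{-1}\operatorname{diag}(\theta)$, there is a unique $\lambda>0$ with a positive vector $v$, normalized to have sum one, such that
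\begin{equation}\label{eig}
(A(0)v)_\ell=\lambda\theta_\ell v_\ell .\qquad\text{We put}\quad
\gamma=\frac{\lambda}{1+\lambda},\quad \kappa=(1-\gamma)^2 .
\end{equation}

Define the Hamiltonian and, for $w>0$, its normalized form:
\[
H(x,p,w,a)=\max_{u\in U}\{u^2\nu a+u(\mu p+f_1)-w\},\qquad
G(x,p,w)=\max_{0<u\le\bar u}\frac{u(\mu p+f_1)-w}{u^2\nu}.
\]
Then $H$ has the sign of $a+G$, and $G$ is strictly decreasing in $w$. Testing with $u=2\bar w/(p\min\mu)$ shows that, for $k_0=\bar u\min\mu/2$,
\begin{equation}\label{conc}
H(x,p,w,a)\le0,\quad w\le\bar w,\quad 0<\bar w\le k_0p\qquad\Longrightarrow\qquad a\le-kp^2/\bar w .
\end{equation}

\begin{lem}\label{ham}
Fix $K_0$ and consider triples $(x,p,w)$ with $p\ge1/K_0$ and $0<w\le K_0p$. Put $\vartheta=x+(w/p)^{\delta_0}+1/p$.
\begin{itemize}
\item[\rm(i)] Every maximizer in $G$ satisfies $u\asymp w/p$, and $G=(\theta p^2/w)(1+O(\vartheta))$.
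\item[\rm(ii)] For two such triples with $p'\asymp p$ and $w'\asymp w$, let $\Delta=|p'/p-1|+|w'/w-1|$. Then
\[
G(x',p',w')-G(x,p,w)=\frac{\theta p^2}{w}\Big[2\frac{p'-p}{p}-\frac{w'-w}{w}
+O\big(|x'-x|+\Delta^2+\Delta\vartheta^{1/2}\big)\Big].
\]
In particular, the difference is $O((p^2/w)(|x'-x|+\Delta))$.
\item[\rm(iii)] If $0\le\eta\le kp^2/w$ and $\pm(a+G)\le\eta$, then $\pm H\le K\eta(w/p)^2$.
\end{itemize}
\end{lem}

\begin{proof}
With $t=up/w$, the quotient in $G$ equals $p^2/w$ times
\[
\frac{t(\mu+f_1/p)-1}{t^2\nu}.
\]
This is at least $-K$ at the feasible point $t=\bar u/K_0$ and tends uniformly to $-\infty$ as $t\to0$. It is at most $K/t$, and it is at least $k$ at $t=2/\min\mu$ when that point is feasible. Hence maximizers satisfy $t\asymp1$. For such $t$ the expression is
\[
\theta-\frac{(1/t-\mu(0,\ell,0)/2)^2}{\nu(0,\ell,0)}+O(\vartheta).
\]
This proves (i), and shows that $1/t=\mu(0,\ell,0)/2+O(\vartheta^{1/2})$ at every maximizer. Both expansions are trivial unless $\vartheta$ is small, and then $t=2/\mu(0,\ell,0)$ is feasible.

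The increment in (ii) lies between the increments of the quotient at the two maximizers. Each of these has the form
\[
\frac{\mu(p'-p)}{u\nu}-\frac{w'-w}{u^2\nu}+O\Big(|x'-x|\frac{p^2}{w}\Big),
\]
and inserting the expansion of the maximizers gives (ii).

For the minus sign in (iii), evaluate $H$ at a maximizer of $G$. For the plus sign, put $w'=w+K_1\eta(w/p)^2\le2w$. By (i), $G(x,p,w')\le G(x,p,w)-\eta$ when $K_1$ is large. Thus $H(x,p,w',a)\le0$, which is the claim.
\end{proof}

\section{Numerical Algorithm}\label{sec:alg}

Let $S_h=\{0,h,\dots,B\}$ and
\[
\Delta t^h=\frac{h^2}{\sigma^2+h|b|+h^2(r-q_{\ell\ell})}.
\]
A regular step earns $f\Delta t^h$. It moves the chain to $x\pm h$ with probability $(\sigma^2/2+hb^\pm)\Delta t^h/h^2$, switches it to regime $\iota$ with probability $q_{\ell\iota}\Delta t^h$, and kills it with probability $r\Delta t^h$. A dividend step earns $ch$ and moves the chain to $x-h$. This step is compulsory at the top state, and $0$ is absorbing.

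The rewards are nonnegative, so value iteration from zero increases to the value $V^h$. The iterates are bounded by a supersolution of the form $K(x+K')$. Let $D^\pm$ be the forward and backward difference quotients, let $D^2=(D^+-D^-)/h$, and put
\[
H^h[\phi]=\max_{u\in U}\{\tfrac12\sigma^2D^2\phi+b^+D^+\phi-b^-D^-\phi+f\}-A\phi ,
\]
with $H^h=-\infty$ at $B$. The dynamic programming equation is
\begin{equation}\label{scheme}
F^h[V^h]:=\max\{H^h[V^h],\,c-D^-V^h\}=0\quad(x>0),\qquad V^h(0)=0 .
\end{equation}
This is the finite difference system (3.8) of \cite{JYZ}, with running reward $f$ and the top state called $B$. Under (A1) we have $H^h[\phi]=H(x,D^+\phi,w[\phi],D^2\phi)$, and the choice $u=0$ gives
\begin{equation}\label{freeze}
w[V^h]\ge0,\qquad V^h\ge R\qquad(0<x<B).
\end{equation}
We measure consistency by the residual
\[
\varrho[\phi]=D^2\phi+G(x,D^+\phi,w[\phi]).
\]

The second chain is defined under (A1). Fix $n>2/\gamma$ and take
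\[
x_j=B(j/N)^n,\qquad j_0:=\lceil\log N\rceil\le j\le N .
\]
Put $h_j=x_j-x_{j-1}$, $\bar h_j=(h_j+h_{j+1})/2$ and $D^2=(D^+-D^-)/\bar h_j$. In \eqref{scheme}, make the replacements
\begin{equation}\label{graded}
\tfrac12\sigma^2\ \longrightarrow\ \tfrac12(\sigma^2-bh_{j+1})^+,\qquad
c(x_j)\ \longrightarrow\ c(x_j-h_j/2),
\end{equation}
and impose the value zero at $x_{j_0}$. All transition weights remain nonnegative. We denote the value of this chain by $\widetilde V^N$. It also satisfies \eqref{freeze} at interior grid points.

\begin{lem}\label{comp}
Let $x_*$ be a grid point and $e\ge0$. If $\pm F^h[\phi]\le e$ at all grid points $x>x_*$ and $\pm(V^h-\phi)\le e$ at $x_*$, then $\pm(V^h-\phi)\le Ke$ for $x\ge x_*$. The same holds for the second chain.
\end{lem}

\begin{proof}
Adding $\pm e(x+K)$ to $\phi$ reduces the claim to $e=0$. So let $F^h[\phi]\ge0\ge F^h[\psi]$ and $\phi\le\psi$ at $x_*$. Suppose that $\phi-\psi$ has a positive maximum, and take a maximizer $(x,\ell)$ with $x$ least. There $D^-\phi>D^-\psi\ge c$, so $x<B$ and $H^h[\phi]\ge0$. But at a maximum $H^h[\phi]\le H^h[\psi]-r(\phi-\psi)<0$, a contradiction.
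\end{proof}

\begin{rem}
Scheme \eqref{scheme} discounts a step by $1-r\Delta t^h$. Equation (3.6) of \cite{JYZ} writes $e^{-r\Delta t^h}$ instead, and that variant need not converge under (A1). Take two regimes, constant $Q$ and $f=0$. The control $u=0$ forces its solution to satisfy $V^h_1\ge e^{-r/(r+q_{12})}V^h_2$. By Proposition \ref{reg}, however,
\[
\lim_{x\downarrow0}\frac{V_1(x)}{V_2(x)}=\frac{v_1}{v_2}=\frac{q_{12}}{r+q_{12}-\lambda\theta_1}.
\]
Since $\lambda<(r+q_{21})/\theta_2$, this limit is less than $e^{-r/(r+q_{12})}$ when $\theta_1$ is small.
\end{rem}

\section{Convergence Rates of the Numerical Approximation}\label{sec:conv}

We first describe the value function near ruin. We then compose it with changes of variable that absorb the numerical diffusion, and compare the results with $V^h$. Except in Proposition \ref{nondeg}, (A1)--(A2) are in force.

\subsection{The Value Function}

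The following proposition is proved in the appendix.

\begin{prop}\label{reg}
There are $\delta,\rho,s_0>0$ such that the following statements hold for $\Psi=V^{[s]}$, uniformly in $0\le s\le s_0$. Write $y=x-s$ and $g=G(x,\Psi',w[\Psi])$.
\begin{itemize}
\item[\rm(i)] $\Psi\in C^{1,1}_{\rm loc}(s,B]$, $w[\Psi]>0$, $\Psi'\ge c$ and $\Psi'(B)=c(B)$. Moreover $\Psi''+g\le0$ a.e., with equality where $\Psi'>c$.
\item[\rm(ii)] For $y>s^2$,
\[
\Psi-R(s)\asymp y^\gamma,\qquad w[\Psi]\asymp y^\gamma,\qquad \Psi'\asymp y^{\gamma-1},\qquad |\Psi''|\le Ky^{\gamma-2}.
\]
\item[\rm(iii)] There is $C_s\asymp1$ such that, for $s^2<y\le\rho$, we have $\Psi'\ge2\max c$, the function $\Psi''$ is locally Lipschitz, and
\[
\Psi_\ell^{(i)}=C_sv_\ell\,(y^\gamma)^{(i)}\,(1+O(y^\delta)),\qquad i=1,2,3\quad(\text{a.e. for }i=3).
\]
\end{itemize}
\end{prop}

We may assume that $2\delta\le\min\{1/2,\delta_0,1-\gamma\}$ and $\rho,s_0<\min\{1,B/4\}$. A point where $\Psi_\ell'=c_\ell$ is called a \emph{contact point} of regime $\ell$.

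\begin{prop}\label{ceiling}
Let the data be given on $[0,\infty)$ and satisfy {\rm(A1)--(A2)} on bounded intervals. Suppose that $b\le\bar b$, $f=0$, $Q$ is constant and $c$ does not depend on the regime. If $B\ge B_0:=(m+2)(1+\bar b/r)$ and $s\le s_0$, then $(V^{[s]})'=c$ near $B$, and $V^{[s]}$ equals the value without a ceiling.
\end{prop}

\begin{proof}
Put $z_i=(i+1)(1+\bar b/r)$ and $P_\ell=V^{[s]}_\ell-\int_0^xc$. Each $P_\ell$ is nondecreasing. Write $w=w[V^{[s]}]$. If $x\ge z_{i+1}$ and $\ell$ maximizes $P_\ell(x)-P_\ell(z_i)$, then
\begin{equation}\label{wbig}
w_\ell(x)\ge w_\ell(z_i)+r\int_{z_i}^xc>\bar b\,c(x).
\end{equation}
We show by induction on $i\le m$ that at least $i$ of the $P_\ell$ are constant on $[z_i,B]$. Suppose that this holds for some $i<m$ and that not all of them are constant there. Let $\ell$ maximize $P_\ell(B)-P_\ell(z_i)$, and let $x$ be the least point with $P_\ell(x)=P_\ell(B)$. If $x\ge z_{i+1}$, then \eqref{wbig} applies at $x$, and $P_\ell'(x)=0$. Hence $g_\ell<0$ near $x$, so $P_\ell''=-g_\ell-c'>0$ a.e.\ there on $\{P_\ell'>0\}$. Thus $P_\ell'$ is nondecreasing near $x$ and vanishes just to its left, contrary to the choice of $x$. So $x<z_{i+1}$, and the induction proceeds.

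All the $P_\ell$ are therefore constant on $[z_m,B]$. Extend them as constants beyond $B$. By \eqref{wbig} and $c'\le0$, the extended value function satisfies $H\le0$ there too. The upper bound in Step 2 of the appendix then applies to policies without a ceiling.
\end{proof}

\subsection{Consistency after a Change of Variable}

\begin{lem}\label{interior}
Fix $a>0$. Let $s$ and $e\ge h$ be small, and let $T\in C^{1,1}[a/2,B]$ satisfy $T\le B$ and $|T-x|+|T'-1|+|T''|\le e$. Then $\phi=V^{[s]}\circ T$ satisfies $|F^h[\phi]|\le Ke$ at grid points of $[a,B]$, and $\varrho[\phi]\le Ke$ at those of $[a,B)$.
\end{lem}

\begin{proof}
Write $\Psi=V^{[s]}$. On the range considered, $\Psi'$ and $g$ are Lipschitz and $w[\Psi]\ge k$. Hence
\[
D^\pm\phi=\Psi'(x)+O(e),\qquad G(x,D^+\phi,w[\phi])=g(x)+O(e).
\]
The quotient $D^2\phi(x)$ is an average of $\phi''=\Psi''\circ T+O(e)$ over $[x-h,x+h]$. Thus $\varrho[\phi]\le Ke$ and $c-D^-\phi\le Ke$. If $x=B$, or if $T([x-h,x+h])$ contains a contact point, then $c-D^-\phi=O(e)$. Otherwise $\Psi''=-g$ on that interval, and $\varrho[\phi]=O(e)$. Now apply Lemma \ref{ham}(iii).
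\end{proof}

For $x\ge h$, put
\[
s_h(x)=\kappa h\log(x/h).
\]
The function $x-s_h(x)$ is increasing and lies in $[x/2,x]$.

\begin{lem}\label{key}
For small $h$, all $s\in[0,s_h(B)]$ and all grid points $x\ge h$,
\[
\big|V^h(x)-V^{[s]}(x+s-s_h(x))\big|\le K(hx^{\gamma-1}+d),\qquad d:=s_h(B)-s .
\]
\end{lem}

\begin{proof}
Write $\Psi=V^{[s]}$, and note that $s^2=o(h)$ and $s+d=o(h^\gamma)$. For an integer $j$, put
\[
\xi=x+jh,\qquad \e=h/\xi,\qquad E=\xi^\delta+\e^{1/2}.
\]
For $\xi\ge(M-1)h$, define $\phi_\pm=\Psi\circ T_\pm$, where
\[
T_\pm(x)=s+\xi-\kappa h\log(\xi/h)\pm\Lambda h(\xi^\delta-\e^{1/2})-\Lambda_1h\big((x-B/2)^+\big)^2 .
\]
The parameters are chosen in the following order. First $\Lambda$ is large. Then the integer $M$ is large and $\rho_1<\rho/4$ is small, so that $\Lambda E\le1$ for $(M-1)h\le\xi\le2\rho_1$. Next $j$ is fixed, and $\Lambda_1$ is taken so large that $T_\pm(B)\le B$. Finally $h$ is small.

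\emph{Step 1: the residual near ruin.} Let $Mh\le\xi\le\rho_1$. In this step the constants in $O(\cdot)$ do not depend on $\Lambda,M,j,\Lambda_1$. Since $\Lambda E\le1$,
\[
T-s=\xi(1+O(\e^{1/2})),\quad T'=1+O(\e),\quad T''=O(\e/\xi),\quad T'''=O(\e/\xi^2).
\]
By Proposition \ref{reg}(iii), $\phi^{(i)}=C_sv(\xi^\gamma)^{(i)}(1+O(E))$ for $i=1,2,3$. In particular, $\phi'''$ is constant on $[x-h,x+h]$ up to $O(\xi^{\gamma-3}E)$. As $D^2$ is exact on cubics,
\begin{align*}
D^2\phi&=\Psi''(T)T'^2+\Psi'(T)T''+O(h\xi^{\gamma-3}E),\\
D^+\phi&=\Psi'(T)\big[T'-\tfrac12(1-\gamma)\e+O(\e E)\big].
\end{align*}
At the triple $(T,\Psi'(T),w[\Psi](T))$ we have $G=-\Psi''(T)$ and $\vartheta^{1/2}=O(E)$. Lemma \ref{ham}(i)--(ii) gives
\[
G(T,D^+\phi,w[\Psi](T))=-\Psi''(T)\big[T'^2-(1-\gamma)\e+O(\e E)\big].
\]
Also
\[
T-x=-d+\kappa h\log(B/\xi)+jh+O(h)=o(\xi^\gamma),
\]
and $w[\phi](x)-w[\Psi](T)=O(|T-x|)$. So replacing $(T,w[\Psi](T))$ by $(x,w[\phi](x))$ changes $G$ by $O(|T-x|\xi^{-2})$. Since $1+\log(B/\xi)\le K\xi^{\gamma-1+\delta}$, we obtain
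\[
\varrho[\phi]=\Psi'(T)T''+(1-\gamma)\e\Psi''(T)+O(h\xi^{\gamma-3}E)+O\big((d+|j|h)\xi^{-2}\big).
\]
The first two terms cancel to leading order, because
\begin{align*}
(1-\gamma)\e\Psi''(T)&=-\kappa h\xi^{-2}\Psi'(T)(1+O(E)),\\
T_\pm''&=h\xi^{-2}\big[\kappa\mp\Lambda\big(\delta(1-\delta)\xi^\delta+\tfrac34\e^{1/2}\big)\big].
\end{align*}
For large $\Lambda$, the term containing $\Lambda$ dominates $O(h\xi^{\gamma-3}E)$. Hence $\pm\varrho[\phi_\pm]\le K(d+|j|h)\xi^{-2}$, and Lemma \ref{ham}(iii) gives $\pm H^h[\phi_\pm]\le K(d+|j|h)$. Furthermore $D^-\phi_\pm\ge c$, since $\Psi'\ge2\max c$ and $T'\ge1/2$.

From now on constants may depend on all the parameters. For $\xi\ge\rho_1$, Lemma \ref{interior} applies with $e=K(h+d)$. Therefore
\begin{equation}\label{cons}
\pm F^h[\phi_\pm]\le K(h+d)\qquad\text{whenever }\xi\ge Mh\text{ and }x>0 .
\end{equation}

\emph{Step 2: the upper bound.} Take $j=M$. Then $\phi_+$ is defined on all of $S_h$ and $\phi_+(0)\ge0$. Lemma \ref{comp} gives $V^h\le\phi_++K(h+d)$.

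\emph{Step 3: the lower bound.} Take $j=-M'$ and $x_1=(M+M')h$. Extend $\phi_-$ affinely to the grid points below $x_1$, with slope $D^-\phi_-(x_1)\asymp(Mh)^{\gamma-1}$. Neither this slope nor $\phi_-(x_1)-R(s)\asymp(Mh)^\gamma$ depends on $M'$. So for a large fixed $M'$, by \eqref{freeze},
\[
\phi_-(h)\le R(s)-h^\gamma\le R(h)\le V^h(h).
\]
For $h<x<x_1$ we have $D^2\phi_-=0$, the slope is large, and $w[\phi_-]$ is bounded. The control $\bar u$ then gives $H^h[\phi_-]>0$. With \eqref{cons}, Lemma \ref{comp} yields $V^h\ge\phi_--K(h+d)$ for $x\ge h$.

\emph{Step 4: conclusion.} For $x\ge x_1$, the points $T_\pm(x)$ and $x+s-s_h(x)$ differ by $O(h)$, and their distances from $s$ are comparable to $x$. The claim follows from $\Psi'\asymp y^{\gamma-1}$. For $h\le x<x_1$, both $V^h(x)$ and $\Psi(x+s-s_h(x))$ equal $R(s)+O(h^\gamma)$, by \eqref{freeze}, Step 2 and Proposition \ref{reg}(ii).
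\end{proof}

\subsection{Exact Rates for the Value Functions}

\begin{thm}\label{main}
Assume {\rm(A1)--(A2)}, and let $\gamma$ be given by \eqref{eig}. There are $k,K,M_0>0$ such that, for all small $h$, all grid points $x\ge h$ and all $\ell$,
\begin{gather}
\big|V^h(x,\ell)-V^{[(1-\gamma)^2h\log(x/h)]}(x,\ell)\big|\le Khx^{\gamma-1},\label{m1}\\
|V(x,\ell)-V^h(x,\ell)|\le Khx^{\gamma-1}\big(1+\log(x/h)\big),\label{m2}\\
V(x,\ell)-V^h(x,\ell)\ge khx^{\gamma-1}\log(x/h)\qquad\text{if }x\ge M_0h.\label{m3}
\end{gather}
In particular, $\max_{S_h\times\mathcal M}|V-V^h|\asymp h^\gamma$.
\end{thm}

\begin{proof}
For \eqref{m1}, take $s=s_h(x)$ in Lemma \ref{key}. Then $d=\kappa h\log(B/x)\le Khx^{\gamma-1}$.

Next take $s=0$, so that $d=s_h(x)+\kappa h\log(B/x)$. This gives
\[
V(x)-V^h(x)=V(x)-V(x-s_h(x))+O\big(hx^{\gamma-1}+s_h(x)\big).
\]
Since $V(x)-V(x-s_h(x))\asymp s_h(x)x^{\gamma-1}$, we get \eqref{m2}. We also get \eqref{m3} for $M_0h\le x\le a$, if $M_0$ is large and $a$ is small.

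To extend \eqref{m3} to $[a,B]$, let $x_*$ be the last grid point not exceeding $a$. Put $\psi(x)=kh\log(1/h)e^{-Lx}$, with $k$ so small that $V^h\le V-\psi$ at $x_*$ for every $L>0$. We have $D^2\psi\ge L^2\psi$ and $|D^+\psi|\le L\psi$. By Lemmas \ref{interior} and \ref{ham}(ii),
\[
\varrho[V-\psi]\le Kh-\big(L^2-K(L+1)\big)\psi\le Kh\qquad(x_*<x<B)
\]
for a large fixed $L$ and small $h$. Also $D^-(V-\psi)\ge c$. Lemmas \ref{ham}(iii) and \ref{comp} give $V-V^h\ge\psi-Kh$ on $[x_*,B]$, which completes \eqref{m3}.

The last assertion follows from the boundedness of $t^{\gamma-1}(1+\log t)$ on $[1,\infty)$ and from \eqref{m3} at $x=\lceil M_0\rceil h$.
\end{proof}

\begin{cor}\label{cor}
Suppose in addition that $\mu,\nu,Q$ do not depend on $x$, that $f=0$ and $c=1$, and that $B\ge B_0$. Then $V$ is the value without a ceiling and, uniformly over grid points $x\ge h$,
\[
V^h(x,\ell)=V(x,\ell)-(1-\gamma)^2h\log(x/h)\,V'(x,\ell)+O(hx^{\gamma-1}).
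\]
\end{cor}

\begin{proof}
By Proposition \ref{ceiling} and translation invariance, $V^{[s]}(x)=V(x-s)$. Apply Taylor's formula in \eqref{m1}, using $s_h(x)^2\le Khx$.
\end{proof}

For comparison, we treat the nondegenerate case.

\begin{prop}\label{nondeg}
Assume {\rm(A2)}. In place of {\rm(A1)}, let $U$ be compact, and let $b$, $\sigma>0$ and $f\ge0$ be continuous and uniformly Lipschitz in $x$. Then $\max|V^h-V|\le Kh$ for small $h$.
\end{prop}

\begin{proof}
Up to a factor between $\min\sigma^2/2$ and $\max\sigma^2/2$, the quantity $H^h[\phi]$ equals
\[
D^2\phi+\max_u\,2\sigma^{-2}(b^+D^+\phi-b^-D^-\phi+f-A\phi).
\]
The maximum is locally Lipschitz in $(x,D^\pm\phi,\phi)$ and takes the place of $G$.

For large $L$ and then large $K$, the function $K(1-e^{-Lx})$ is a supersolution. Hence $V^h$ and $D^-V^h(h)$ are bounded. Summing the inequality $D^2V^h\le K(1+D^-V^h)$ bounds all the slopes. The last paragraph of Step 1 of the appendix now applies on all of $[0,B]$. So does Step 2, with $a=0$ and no freezing in its second part. Thus $V\in C^{1,1}[0,B]$, $V(0)=0$, and $V$ satisfies the variational inequality of Proposition \ref{reg}(i). The proof of Lemma \ref{interior}, with $T(x)=x$, gives $|F^h[V]|\le Kh$ at every positive grid point. Lemma \ref{comp} finishes the proof.
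\end{proof}

\subsection{Second-Order Convergence on the Graded Grid}

\begin{thm}\label{second}
Assume {\rm(A1)--(A2)}. Suppose that $\mu,\nu,f_0,f_1,c,Q$ are $C^{1,1}$ in $x$, uniformly in $u$, and that $V'=c$ near $B$, as in Proposition {\rm\ref{ceiling}}. Then, for each $n>2/\gamma$ and all large $N$, the chain \eqref{graded} satisfies
\[
\max_{j_0<j\le N,\ \ell\in\mathcal M}|\widetilde V^N(x_j,\ell)-V(x_j,\ell)|\le KN^{-2}.
\]
\end{thm}

\begin{proof}
The function $V''$ may jump, so we estimate the consistency errors in total variation.

\emph{Step 1: variation bounds.} We claim that
\begin{equation}\label{bv}
\Var(V'';[x/2,x])\le Kx^{\gamma-2},\qquad \Var(g';[x/2,x])\le Kx^{\gamma-3}.
\end{equation}
Lemma \ref{ham}(ii) gives $|g'|\le Kx^{\gamma-3}$, and hence the first bound for $x\le\rho$. Fix a regime. On $[\rho/2,B]$ the function $\hat g=-g-c'$ is Lipschitz, and $(V'-c)'\le\hat g$ a.e. Let $J$ be a component of $\{V'>c\}\cap(\rho/2,B)$. Its right endpoint $b_J<B$ is a contact point, and $(V'-c)'=\hat g$ on $J$. Positivity of $V'-c$ on $J$ gives $\hat g(b_J)\le0$, and its nonnegativity to the right of $b_J$ gives $\hat g(b_J)\ge0$. Therefore
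\begin{equation}\label{gap}
|(V'-c)'(x)|\le K(b_J-x)\qquad(x\in J).
\end{equation}
So $\hat g1_J$ has variation at most $K|J|$. Since $(V'-c)'=\sum_J\hat g1_J$ a.e., the first bound follows.

On $[x/2,x]$, the function $g$ is the maximum over $u\asymp x$ of
\[
\frac{\mu V'+f_1}{u\nu}-\frac{w[V]}{u^2\nu}.
\]
The second derivatives of all these functions are dominated by the single measure $K(x^{\gamma-4}dy+x^{-1}|dV''|)$, whose mass is at most $Kx^{\gamma-3}$. Adding a second primitive of this measure makes $g$ convex. Together with the bound on $g'$, this proves \eqref{bv}.

\emph{Step 2: a corrector.} Put $D^0=D^+-\frac12h_{j+1}D^2$. This is a convex combination of $D^+$ and $D^-$, and it is exact on quadratics. For controls with $\sigma^2\ge bh_{j+1}$, the expression maximized in the scheme is the one in $H(x_j,D^0\phi,w[\phi],D^2\phi)$. The remaining controls satisfy $u\le Kx_j/j$. If $D^+\phi\le Kx_j^{\gamma-1}$ and $w[\phi]\ge kx_j^\gamma$, they give a negative value for large $N$, since $j>\log N$. The maximizers $u\asymp x_j$ of $G$ are of the first kind. We may therefore use Lemma \ref{ham}(iii) with the residual
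\[
\widetilde\varrho[\phi]=D^2\phi+G(x_j,D^0\phi,w[\phi]).
\]

Let $I_j=(x_{j-1},x_{j+1})$. The quotient $D^2V(x_j)$ is an average of $V''$ over $I_j$, with barycenter $x_j+O(x_j/j^2)$. Also $D^0V-V'=O(h_j\Var(V'';I_j))$. Hence $\widetilde\varrho[V]\le e_j$, and $|\widetilde\varrho[V]|\le e_j$ if $I_j$ contains no contact point, where
\[
e_j=K\Big[j^{-2}x_j^{\gamma-2}+h_j\sum_\ell\big(\Var(g_\ell';I_j)+x_j^{-1}\Var(V_\ell'';I_j)\big)\Big].
\]
Define $\psi$, the same in all regimes, by $\psi(x_{j_0})=0$ and $D^-\psi(x_j)=\sum_{i=j}^{N-1}\bar h_ie_i$. Then $D^2\psi(x_j)=-e_j$.

Put $\gamma'=\gamma-2/n\in(0,1)$. We have $h_j\asymp x_j/j$ and $j^{-2}x_j^\gamma\asymp N^{-2}x_j^{\gamma'}$. Summing \eqref{bv} over dyadic intervals gives
\[
0\le D^-\psi(x_j)\le KN^{-2}x_j^{\gamma'-1},\qquad 0\le\psi(x_j)\le KN^{-2}x_j^{\gamma'} .
\]
So adding $\pm\psi$ to $V$ changes $D^0V$ and $w[V]$ by relative amounts $O(j^{-2})$. It changes $G$ by $O(j^{-2}x_j^{\gamma-2})$, which Lemma \ref{ham}(iii) converts into an error $O(N^{-2})$ in the scheme.

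\emph{Step 3: the upper bound.} By Step 2, $\widetilde\varrho[V+\psi]\le Kj^{-2}x_j^{\gamma-2}$. By the midpoint rule, $D^-(V+\psi)\ge c(x_j-h_j/2)-KN^{-2}$. Lemma \ref{comp} gives $\widetilde V^N\le V+KN^{-2}$.

\emph{Step 4: the lower bound.} In each regime, call $[x_{j-1},x_j]$ a contact cell if it contains a contact point. Let $\hat\psi(x_{j_0})=0$. Let $\hat\psi$ increase by $\int(V'-c)$ across each contact cell and be constant across the other cells. A component $J$ that meets a contact cell has an endpoint in it, and by \eqref{gap} it contributes at most $K|J|N^{-2}$ there. Each $J$ has endpoints in at most four cells. Hence $0\le\hat\psi\le KN^{-2}$. Also $\hat\psi=0$ below $\rho$.

Put $\phi=V-\psi-\hat\psi$ and consider a point $x_j$. If the cell on its left is a contact cell, as it is for $j=N$, then $D^-\phi\le c(x_j-h_j/2)+KN^{-2}$. If only the cell on its right is a contact cell, then \eqref{gap} gives $V'-c\le KN^{-2}$ on the left cell, and the same inequality follows. If neither is, then $\hat\psi$ affects only $w[\phi]$, and $\widetilde\varrho[\phi]\ge-Kj^{-2}x_j^{\gamma-2}$. Thus $\phi$ is a subsolution up to $KN^{-2}$.

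At $x_*=x_{j_0+1}$ we have $\phi\le R(0)+Kx_*^\gamma\le\widetilde V^N+KN^{-2}$, by \eqref{freeze} and $n\gamma>2$. Lemma \ref{comp} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{exm}
The examples in \cite{JYZ} have $q_{12}=q_{21}=0.5$, claim rates $\beta=(1,10)$, $r=0.05$ and $f=0$, with $c=1$ or $c=e^{-x}$. Theorem \ref{main} applies to all of them. Proposition \ref{ceiling} and Theorem \ref{second} apply at least when $B\ge804$.

Here $\theta_\ell=\theta_*\beta_\ell$, where $\theta_*=E[Y]^2/(2E[Y^2])$ for proportional reinsurance and $\theta_*=1/2$ for excess-of-loss reinsurance. By \eqref{eig}, $\lambda\theta_*\approx0.008806$ is the smaller root of $(0.55-t)(0.55-10t)=0.25$. For either payoff we obtain the following values.
\begin{center}
\begin{tabular}{|l|l|c|c|c|}\hline
Treaty & Claims & $\theta_*$ & $\gamma$ & $\kappa$\\ \hline
proportional & exponential & $1/4$ & 0.0340 & 0.933\\
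proportional & uniform & $3/8$ & 0.0229 & 0.955\\
excess-of-loss & either & $1/2$ & 0.0173 & 0.966\\ \hline
\end{tabular}
\end{center}
\end{exm}

\begin{exm}
The constant $\kappa$ can be checked by hand. Take proportional reinsurance with one regime, $f=0$ and $\theta=r$, so that $\gamma=1/2$. Put $a_j=V^h(jh)/V^h(h)$. As long as no dividend is paid and the optimal retention is below $\bar u$, the scheme reads
\[
a_j(a_{j+1}-2a_j+a_{j-1})+(a_{j+1}-a_j)^2=0 .
\]
Thus $a_{j+1}(a_{j+1}-a_j)=1$ and $a_{j+1}^2-a_j^2=2-a_{j+1}^{-2}$. It follows that $a_j^2=2(j-\frac14\log j)+O(1)$, in agreement with $\kappa=1/4$.
\end{exm}

\section{Further Remarks}\label{sec:rem}

Near ruin the optimal retention is proportional to the surplus, so upwinding inflates the variance by a relative amount of order $h/x$. Every dyadic range of surplus between $h$ and $x$ then costs the same amount of capital, which explains the logarithm. The graded chain removes this loss. Its constant depends on $n>2/\gamma$, however, and may be large when $\gamma$ is small.

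The proofs use that the surplus is one-dimensional. They do not cover degenerate models with a nonzero drift at $u=0$, such as non-cheap reinsurance with full cession allowed.

\appendix
\section{Appendix: Proof of Proposition \ref{reg}}

It suffices to treat $s=0$. The constants below depend only on $r$, $\bar u$, $B$, the upper and lower bounds and moduli of the data, and a lower bound for a set of switching rates that makes $Q(0)$ irreducible. They are therefore uniform when the data are translated by a small $s$. The Perron eigenvalue is simple, so translation changes $\gamma$ and $v$ by $O(s)$. For $y>s^2$ this changes $y^\gamma$ by a factor that is comparable to $1$ and equals $1+O(y^{1/4})$.

\medskip\noindent{\bf Step 1: a $C^{1,1}$ solution.}
Let $0<\eta\le1/2$. On the grid, $D^2x^\eta\le-\eta(1-\eta)x^{\eta-2}$ and $D^+x^\eta\le\eta x^{\eta-1}\le D^-x^\eta$. With $t=u/x$ we get
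\[
H^h[R(0)+\Lambda x^\eta]\le\Lambda x^\eta\max_{t\ge0}\{-k\eta t^2+K(\eta+1/\Lambda)t-r+K/\Lambda\}.
\]
For small $\eta$ and then large $\Lambda$, the function $R(0)+\Lambda x^\eta$ is thus a supersolution. By Lemma \ref{comp} and \eqref{freeze},
\[
R(x)\le V^h(x)\le R(0)+Kx^\eta\qquad(0<x<B).
\]
The control $\bar u$ gives $D^2V^h\le K$, and hence $c\le D^-V^h\le K/x$. Along a subsequence, the linear interpolants converge locally uniformly on $(0,B]$ to a locally Lipschitz function $\Psi$. It satisfies $\Psi(0^+)=R(0)$ and $w:=w[\Psi]\ge0$.

Suppose that $w_\ell(x_0)=0$ for some $x_0>0$. For each small $\e>0$ and all sufficiently small $h$, we then have $w[V^h]_\ell\le\e+K(x_0-x)$ on a fixed short interval to the left of $x_0$. By \eqref{conc},
\[
D^2V^h_\ell\le-\frac{k}{\e+K(x_0-x)}
\]
there. Summing and letting $\e\to0$ contradicts the bound on the slopes. So $w>0$.

Consequently $G(x,D^+V^h,w[V^h])$ is locally bounded, uniformly for small $h$. At each interior grid point, either $D^2V^h=-G$ or $D^-V^h=c$. In the second case $D^2V^h\ge D^+c\ge-K$. Thus the second differences are locally bounded, the slopes converge locally uniformly, and $\Psi\in C^{1,1}_{\rm loc}(0,B]$. Passing to the limit in distributions shows that $\Psi$ has all the properties in (i).

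\medskip\noindent{\bf Step 2: $\Psi=V$.}
Extend $\Psi$ continuously to $0$. Choose a Borel version of $\Psi''$ with $\Psi''+g\le0$ everywhere. By the It\^o--Meyer and occupation density formulas \cite[Chapter IV]{Pr}, It\^o's formula holds for a $C^{1,1}$ function of a real semimartingale, with any Borel version of the second derivative. Since $c$ is nonincreasing, a dividend $\Delta Z$ lowers $\Psi$ by at least $c(X(t^-),\alpha(t))\Delta Z$. Hence $e^{-rt}\Psi(X(t),\alpha(t))$ plus the accumulated payoff is a nonnegative local supermartingale, up to and including the first time that $X\le a$. Letting $a\downarrow0$ gives $V\le\Psi$.

Conversely, fix $a>0$ and a small $\e>0$. On $[a,B]$ choose a step function $u(x,\ell)>0$ that attains the maximum defining $g$ to within $\e$. Use it as a feedback. Pay dividends at rate $1/\e$ on the contact set, pay the lump sum $\e$ at $B$, and freeze the surplus on reaching $a$.

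Between switches and lump sums, $X$ solves a scalar equation with bounded Borel drift and a diffusion coefficient that has bounded variation and is bounded away from zero. Such an equation has a unique strong solution \cite{Na}, so the policy is admissible. Its expected discounted dividends are at most $B+\max|b|/r$. The expected discounted time spent on the contact set is therefore $O(\e)$.

In It\^o's formula, the loss relative to $\Psi$ accrues at rate $O(\e)$ off the contact set and at a bounded rate on it. Each lump sum loses $O(\e^2)$. The total loss before $a$ is reached is thus $O(\e)$, with a constant depending on $a$. Freezing loses at most $\max_\ell|\Psi_\ell(a)-R_\ell(a)|$. Letting $\e\to0$ and then $a\to0$ gives $V\ge\Psi$ on $(0,B]$.

\medskip\noindent{\bf Step 3: the slope is large near ruin.}
Put $\bar V=V-R(0)$. Then $kx\le\bar V\le Kx^\eta$ and $w=A\bar V+O(x)$, so $w_\ell\le K\bar V_\ell$. By \eqref{conc},
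\[
V_\ell''\le-k(V_\ell')^2/\bar V_\ell
\]
near zero. There $V_\ell$ is concave and $V_\ell'\bar V_\ell^{\,k}$ is nonincreasing. Hence, for some $\delta_1>0$,
\begin{equation}\label{steep}
\bar V(x)/x\ge V'(x)\ge kx^{-\delta_1}\qquad\text{for small }x .
\end{equation}
In particular, $V'\ge2\max c$ and $V''=-g$ near zero.

\medskip\noindent{\bf Step 4: proof of (ii).}
Put $z_\ell=\bar V_\ell/(v_\ell x^\gamma)$ and $\delta=\min\{\delta_0,\delta_1,1-\gamma\}$. Let $a$ be small, with $\Lambda a^\delta\le1/4$, and let $C\ge ka^{1-\gamma-\delta_1}$. On $(0,a]$ consider
\[
\Phi_\pm=R(0)+Cv\,\omega_\pm^\gamma,\qquad \omega_\pm=x(1\mp\Lambda x^\delta).
\]
We have $\Phi'\asymp Cx^{\gamma-1}\ge kx^{-\delta}$ and $w[\Phi]_\ell=\lambda\theta_\ell v_\ell C\omega^\gamma(1+O(x^\delta))$. Since $\gamma^2/\lambda=\gamma(1-\gamma)$, Lemma \ref{ham}(i) gives
\[
\Phi''+G(x,\Phi',w[\Phi])=Cv\gamma\omega^{\gamma-1}\omega''+O(Cx^{\gamma-2+\delta}).
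\]
For a large fixed $\Lambda$, this is negative for $\Phi_+$ and positive for $\Phi_-$.

At a positive interior maximum of $V-\Phi_+$ over $(x,\ell)$, we would have $V'=\Phi_+'$, $V''\le\Phi_+''$ and $w[V]>w[\Phi_+]$. This contradicts $V''+g=0$. The same argument applies to $\Phi_--V$. By \eqref{steep} we may take $C=(1-\Lambda a^\delta)^{-\gamma}\max_\iota z_\iota(a)$ in $\Phi_+$, and $C=(1+\Lambda a^\delta)^{-\gamma}\min_\iota z_\iota(a)$ in $\Phi_-$. Then the functions are ordered at both ends of $(0,a]$, and we conclude that
\begin{equation}\label{trap}
(1-Ka^\delta)\min_\iota z_\iota(a)\le z_\ell(x)\le(1+Ka^\delta)\max_\iota z_\iota(a),\qquad 0<x\le a .
\end{equation}

Fixing $a$ gives $\bar V\asymp x^\gamma$. Then $V'\asymp x^{\gamma-1}$, by concavity near zero and by $V'\ge c$ and $V''\le K$ elsewhere. Also $w\le Kx^\gamma$ and $|w'|\le Kx^{\gamma-1}$. Suppose that $w_\ell(x_0)=\e x_0^\gamma$ with $\e$ small. For $0\le t\le t_0$, where $t_0$ is a small constant, \eqref{conc} gives
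\[
V_\ell''((1-t)x_0)\le-\frac{kx_0^{\gamma-2}}{\e+Kt}.
\]
Integration yields $\log(1+Kt_0/\e)\le K$, so $\e\ge k$. Hence $w\asymp x^\gamma$. Finally, $V''$ equals $-g$ or $c'$ a.e., so $|V''|\le Kx^{\gamma-2}$.

\medskip\noindent{\bf Step 5: proof of (iii).}
We follow the classical route from a Harnack inequality to decay of oscillation. Use the variable $t=\log x$, and denote $t$-derivatives by dots. Let $\widetilde Q$ be the irreducible generator with off-diagonal entries $\tilde q_{\ell\iota}=q_{\ell\iota}(0)v_\iota/(\lambda\theta_\ell v_\ell)$. By (ii), $\dot z$ is bounded and
\[
\tilde w_\ell:=\frac{w_\ell}{\lambda\theta_\ell v_\ell x^\gamma}=z_\ell-(\widetilde Qz)_\ell+O(e^{\delta t})\asymp1 .
\]
By Lemma \ref{ham}(i), the equation $V''+g=0$ becomes
\[
\ddot z+(2\gamma-1)\dot z-\gamma(1-\gamma)z+\frac{(\gamma z+\dot z)^2}{\lambda\tilde w}=O(e^{\delta t}).
\]
We rewrite it as the linear system
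\begin{equation}\label{lin}
\ddot z_\ell+\chi_\ell\dot z_\ell+\pi_\ell(\widetilde Qz)_\ell=O(e^{\delta t}),
\end{equation}
where $\chi=2\gamma-1+(2\gamma z+\dot z)/(\lambda\tilde w)$ is bounded and $\pi=\gamma(1-\gamma)z/\tilde w\asymp1$.

Let $\zeta\ge0$ solve this linear system on $[T-3,T]$, with right side bounded by $e$. Put $J=[T-2,T-1]$. We claim that
\begin{equation}\label{harnack}
\max_\ell\max_J\zeta_\ell\le K\big(\min_\ell\min_J\zeta_\ell+e\big).
\end{equation}
Put $P_\ell=\pi_\ell\sum_{\iota\ne\ell}\tilde q_{\ell\iota}\zeta_\iota\ge0$. For $t_0\in J$, variation of constants gives
\[
\zeta_\ell(t)=O(\zeta_\ell(t_0)+e)+\Gamma(t,t_0)\dot\zeta_\ell(t_0)-\int_{t_0}^t\Gamma(t,t')P_\ell(t')\,dt' .
\]
Here $\Gamma(\cdot,t')$ solves $\ddot\Gamma+\chi_\ell\dot\Gamma+\pi_\ell\tilde q_{\ell\ell}\Gamma=0$, with value $0$ and slope $1$ at $t'$. Since $\tilde q_{\ell\ell}\le0$, we have $\Gamma(t,t')/(t-t')\asymp1$, so the integral is nonnegative on both sides of $t_0$.

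Using $\zeta_\ell\ge0$ at $T-3$ and $T$, we bound first $|\dot\zeta_\ell(t_0)|$, and then $\max_J\zeta_\ell$ and $\int_JP_\ell$, by $K(\zeta_\ell(t_0)+e)$. In particular, $\min_J\zeta_\iota\le K(\min_J\zeta_\ell+e)$ whenever $\tilde q_{\ell\iota}\ge k$. Irreducibility gives \eqref{harnack}.

Let $z^*(T)$ and $z_*(T)$ be the supremum and infimum of $z_\ell(t)$ over $t\le T$ and all $\ell$, and let $\Omega=z^*-z_*$. Apply \eqref{harnack} to $z^*(T)-z$ and to $z-z_*(T)$, whose sum is $\Omega(T)$. One of these two functions is at least $k\Omega(T)-Ke^{\delta T}$ at $t=T-1$ in every regime. By \eqref{trap} with $a=e^{T-1}$,
\[
\Omega(T-1)\le(1-k)\Omega(T)+Ke^{\delta T}.
\]
After decreasing $\delta$, it follows that $z_\ell=C_0+O(e^{\delta t})$, with the same $C_0\asymp1$ for all $\ell$.

By the mean value theorem, $\dot z_\ell=O(e^{\delta t})$ at some point of every unit interval. Equation \eqref{lin} and Gronwall's inequality then give $\dot z,\ddot z=O(e^{\delta t})$. This proves (iii) for $i=1,2$. It also gives
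\[
xV''/V'=\gamma-1+O(x^\delta),\qquad xw'/w=\gamma+O(x^\delta)\quad\text{a.e.}
\]
By Lemma \ref{ham}(i)--(ii), after decreasing $\delta$ once more,
\[
V'''=-g'=\frac{V''}{x}\big[2(\gamma-1)-\gamma+O(x^\delta)\big]\quad\text{a.e.}
\]
This is the case $i=3$. \qed

\end{document}
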